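# Logarithmically Many Random Patterns Approximate the Lovász Kernel on All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random patterns are needed to approximate the kernel of homomorphism densities on all pairs of graphs at once. For patterns and graphs with at most $n$ vertices, the best previous bound was quadratic in $n$. We show that $\Theta((\log n+\log(1/\delta))/\varepsilon^2)$ patterns are sufficient, and in the worst case necessary, for error $\varepsilon$ and confidence $1-\delta$. The upper bound holds for every pattern distribution and for input graphs of any size. It also holds with the roles of patterns and graphs exchanged, so logarithmically many training graphs estimate the mean densities of all $2^{\Theta(n^2)}$ patterns simultaneously.

## 1 Introduction

Homomorphism counts determine a graph up to isomorphism (Lovász, 1967), but there are too many of them to compute. Welke et al. (2023) therefore sample the patterns. They prove that $O((n^2+\log(1/\delta))/\varepsilon^2)$ samples approximate the full kernel of homomorphism densities on all graphs with at most $n$ vertices. The term $n^2$ is the logarithm of the number of such graphs. Since the counts tell all these graphs apart, this cost may look unavoidable.

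We ask what the true cost is, and show that it is $\log n$. Our upper and lower bounds agree up to a constant factor in all of $n$, $\varepsilon$ and $\delta$. The upper bound covers graphs of every size, so a single small sample of patterns serves all future inputs, even those chosen after the sample is known.

The reason for the logarithm is as follows. A random map is a homomorphism when no edge of the pattern lands on a non-edge of the graph. If this is reasonably likely, then the possible collisions are governed by the degrees of the pattern and of the complement graph. These degrees have only $O(\log n)$ relevant orders of magnitude. We show that, in effect, a constant amount of information per order of magnitude gives an unbiased estimate of the density of any pattern.

Section 2 fixes notation. Section 3 states the main bound (Theorem 2), derives the sample size (Theorem 3), and proves it optimal (Theorem 5). Section 4 proves the main bound, with two longer steps deferred to the appendix. Section 5 applies it to learned patterns. Section 6 discusses related work and Section 7 concludes.

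## 2 Background and Notation

Graphs are finite, simple and undirected, and $v(G)$ is the number of vertices of $G$. We write $\mathcal G_n$ for the graphs with at most $n$ vertices and $\mathcal G_\infty$ for all graphs. Throughout, $n\ge2$, and $C,c>0$ are absolute constants that may change from line to line.

The *homomorphism density* $t(F,G)$ is the probability that a uniformly random map $V(F)\to V(G)$ sends edges to edges. For a distribution $\mathcal D$ on patterns and a sample $\mathcal F=(F_1,\dots,F_\ell)\sim\mathcal D^\ell$, Welke et al. (2023) consider the weighted *Lovász kernel* and its sampled version,
$$\kappa_{\mathcal D}(G,G')=\mathbb E_{F\sim\mathcal D}\,t(F,G)\,t(F,G'),\qquad \kappa_{\mathcal F}(G,G')=\frac1\ell\sum_{s=1}^\ell t(F_s,G)\,t(F_s,G').$$
The induced distance is given by $d_{\mathcal D}(G,G')^2=\mathbb E_{F\sim\mathcal D}(t(F,G)-t(F,G'))^2$, and $d_{\mathcal F}$ is defined likewise. The categorical product of graphs satisfies
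$$t(F,G)\,t(F,G')=t(F,G\times G').\tag{1}$$

### 2.1 Gaussian Width

On $\mathbb R^\ell$ we use the norm $\|y\|^2=\frac1\ell\sum_s y_s^2$. The *Gaussian width* of $\mathcal T\subseteq\mathbb R^\ell$ is
$$\operatorname{gw}(\mathcal T)=\mathbb E\sup_{y\in\mathcal T}\Big|\ell^{-1/2}\sum_s g_sy_s\Big|,$$
where the $g_s$ are independent standard normal variables. It is subadditive under sums of sets. We use four standard facts (Ledoux & Talagrand, 1991; van der Vaart & Wellner, 1996; Matoušek, 2002).

- **(F1)** Suppose a class of $[0,1]$-valued functions has width at most $w$ on every sample of size $\ell$. With probability $1-\delta$, all its empirical means are within $C(w+\sqrt{\log(1/\delta)})/\sqrt\ell$ of their expectations.
- **(F2)** A subset of the unit ball with $\varepsilon$-covers of size $N(\varepsilon)$ has width at most $C\int_0^1\sqrt{\log 2N(\varepsilon)}\,d\varepsilon$ (Dudley). A set with $N$ points at pairwise distance at least $\varepsilon$ has width at least $c\varepsilon\sqrt{\log N}$ (Sudakov).
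- **(F3)** A class of functions into $[-b,b]$ with pseudo-dimension at most $D\ge1$ has $\varepsilon$-covers of size $(2+Cb/\varepsilon)^{CD}$ in the $L_2$ norm of any probability measure.
- **(F4)** Any $N\ge D$ affine forms on $\mathbb R^D$ attain at most $(CN/D)^D$ sign vectors in $\{-,0,+\}^N$.

The next lemma turns unbiased estimators into width bounds.

**Lemma 1.** *Let $\mathcal H\subseteq\mathbb R^\ell$ have $\varepsilon$-covers of size $(2+b/\varepsilon)^D$ for all $\varepsilon>0$, where $D\ge1$. Suppose each element of $\mathcal T$ is the mean of a random vector $\xi\in\mathcal H$ with $\mathbb E\|\xi\|\le\sigma$. Then $\operatorname{gw}(\mathcal T)\le C\sigma\sqrt{D\log(2+b/\sigma)}$.*

*Proof.* The map $y\mapsto y'=y/\max\{\|y\|,\sigma\}$ is $1/\sigma$-Lipschitz and takes values in the unit ball. By (F2), the image $\mathcal H'$ of $\mathcal H$ has width at most $C\sqrt{D\log(2+b/\sigma)}$. Since $\xi=\max\{\|\xi\|,\sigma\}\,\xi'$ and the scalar factor has mean at most $2\sigma$, we get $\operatorname{gw}(\mathcal T)\le2\sigma\operatorname{gw}(\mathcal H')$. ∎

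## 3 Uniform Approximation of the Lovász Kernel

All our upper bounds follow from one theorem, which we prove in Section 4.

**Theorem 2.** *For all $\ell$, all $F_1,\dots,F_\ell\in\mathcal G_n$ and all $G_1,\dots,G_\ell\in\mathcal G_\infty$:*

*(i) $\operatorname{gw}\{(t(F_s,G))_{s\le\ell}:G\in\mathcal G_\infty\}\le C\sqrt{\log n}$;*

*(ii) $\operatorname{gw}\{(t(F,G_s))_{s\le\ell}:F\in\mathcal G_n\}\le C\sqrt{\log n}$.*

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$, let $\mathcal D$ be any distribution on $\mathcal G_n$, and let $\mathcal F\sim\mathcal D^\ell$ with*
$$\ell\ge C\,\frac{\log n+\log(1/\delta)}{\varepsilon^2}.$$
*With probability at least $1-\delta$, all $G,G'\in\mathcal G_\infty$ satisfy*
$$|\kappa_{\mathcal F}(G,G')-\kappa_{\mathcal D}(G,G')|\le\varepsilon\quad\text{and}\quad|d_{\mathcal F}(G,G')^2-d_{\mathcal D}(G,G')^2|\le\varepsilon .$$

*Proof.* By (1), each kernel value is a mean of the densities $t(\cdot,G\times G')$. Apply (F1) and Theorem 2(i) with accuracy $\varepsilon/4$. The squared distance equals $\kappa(G,G)-2\kappa(G,G')+\kappa(G',G')$. ∎

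The same bound limits what the kernel can resolve. At any fixed precision it separates only polynomially many graphs.

**Corollary 4.** *For any distribution $\mathcal D$ on $\mathcal G_n$, a set of graphs with pairwise $d_{\mathcal D}$-distance at least $\varepsilon$ has at most $n^{C/\varepsilon^2}$ elements.*

*Proof.* Take $N$ such graphs. By the law of large numbers, some sample $\mathcal F$ keeps their distances above $\varepsilon/2$. Then (F2) and Theorem 2(i) give $\varepsilon\sqrt{\log N}\le C\sqrt{\log n}$. ∎

### 3.1 A Matching Lower Bound

Theorem 3 is optimal even for inputs from $\mathcal G_n$.

**Theorem 5.** *Let $n\ge C$, let $\varepsilon,\delta\in(0,c)$, and let $\ell\le c(\log n+\log(1/\delta))/\varepsilon^2$. There is a distribution $\mathcal D$ with full support on $\mathcal G_n$ such that, with probability greater than $\delta$,*
$$\max_{G\in\mathcal G_n}|\kappa_{\mathcal F}(G,G)-\kappa_{\mathcal D}(G,G)|>\varepsilon.$$

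*Proof.* Put $\rho=128$, $J=\lfloor\frac14\log_\rho n\rfloor\ge2$ and $N=\rho^{4J}\le n$. For $a\in[J]$, let $F_a$ be the complete bipartite graph with $\rho^a$ left vertices and $\rho^{3J-a}$ right vertices. For $S\subseteq[J]$, let $F_S\in\mathcal G_n$ be the disjoint union of the $F_a$ with $a\in S$.

In $K_N$, fix pairwise disjoint vertex sets $V_b,V_b'$ for $b\in[J]$, of sizes $3N\rho^{-b}$ and $3N\rho^{b-3J}$. Obtain $G_T$ by deleting all edges between $V_b$ and $V'_b$ for each $b\in T$. We claim that if $S$ or $T$ is a singleton, then
$$t(F_S,G_T)\le0.1\ \text{ if }S\cap T\ne\emptyset,\qquad t(F_S,G_T)\ge0.9\ \text{ if }S\cap T=\emptyset.\tag{2}$$

If $a\in S\cap T$, a homomorphism must keep the left side of $F_a$ out of $V_a$ or the right side out of $V'_a$. This has probability at most $2e^{-3}<0.1$. For $a\ne b$, some edge of $F_a$ lands between $V_b$ and $V'_b$ with probability at most $3\rho^{-|a-b|}+3\rho^{a+b-3J}$, with one term for each orientation. Summed over $a$ or over $b$, this is at most $9/127$. Some edge collapses to a vertex with probability at most $J\rho^{3J}/N\le1/128$. This proves (2).

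Let $\mathcal D$ be uniform on $F_1,\dots,F_J$. Let $\hat p$ be the empirical distribution of the sample and $\Delta$ its total variation distance from uniform. For $T=\{a:\hat p_a<1/J\}$, (2) gives
$$\kappa_{\mathcal F}(G_T,G_T)-\kappa_{\mathcal D}(G_T,G_T)\ge(0.81-0.01)\Delta.$$

It remains to recall why $\Pr(\Delta>2\varepsilon)>\delta$. Binomial moments show that $\mathbb E\Delta$ and $(\mathbb E\Delta^2)^{1/2}$ both have order $\min\{1,\sqrt{J/\ell}\}$. So the Paley–Zygmund inequality settles the case $J\ge\log(1/\delta)$. In the other case, the binomial tail of $\hat p_1+\dots+\hat p_{\lfloor J/2\rfloor}$ gives $\Pr(\Delta>2\varepsilon)\ge ce^{-C\varepsilon^2\ell}$, which suffices. The final inequalities are strict, so they survive a small perturbation of $\mathcal D$ to full support. ∎

### 3.2 Patterns with Unbounded Size

By Theorem 5, no sample size works for all distributions if both patterns and graphs are unbounded. A bound on either one is enough.

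**Theorem 6.** *Theorem 3 also holds for every distribution $\mathcal D$ on $\mathcal G_\infty$, provided $G$ and $G'$ range over $\mathcal G_n$.*

*Proof.* By (1) it suffices to bound the width of the densities into graphs in $\mathcal G_N$, where $N=n^2$. Isolated pattern vertices do not affect densities. So the patterns with at most $N^3$ non-isolated vertices contribute width $O(\sqrt{\log n})$, by Theorem 2(i). Any other pattern contains a forest with at least $N^3/2$ edges, and its density is at most $(1-1/N)^{N^3/2}\le e^{-N^2/2}$. As $|\mathcal G_N|\le2^{N^2}$, these patterns contribute width $O(Ne^{-N^2/2})$. ∎

## 4 Bounding the Width

We first write $t(F,G)$ as the probability that a random set is independent, and split this probability by the largest degree in the set. Each part has an unbiased estimator that makes few random draws. We then answer these draws from a sketch with about $\log n$ parameters.

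### 4.1 The Conflict Graph

A *weighted graph* is a finite set with positive masses $\mu$ and a symmetric relation $\sim$, where loops are allowed. We write $N(\cdot)$ for neighbourhoods and $d(x)=\mu(N(x))$ for degrees. An *arc* is an ordered adjacent pair $(x,y)$, and its mass is $\mu(x)\mu(y)$. In a product of weighted graphs, masses multiply and adjacency is required in both coordinates. Hence degrees multiply too.

Pad $F$ with isolated vertices until it has exactly $n$ vertices, which we call *sites*. In $\bar G$, let $v\sim w$ whenever $\{v,w\}\notin E(G)$, including $v=w$. The *conflict graph* is $F\times\bar G$. Its vertices are called *points* and have mass $1/v(G)$. The points at one site have total mass 1, and adjacent points have different sites. Let $X$ contain one uniformly random point at each site, chosen independently. Then
$$t(F,G)=\Pr(X\text{ is an independent set}).$$

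Given $k$, a point is *light* if its degree is at most $k$, and *large* if its degree exceeds $k/2$. A point can be both. An arc is light if both its ends are. Let $h_k$ be the mass of the points of degree above $k$, and $\lambda_k$ the mass of the light arcs. For a set $I$ of sites, $X_{-I}$ denotes $X$ without its points at $I$. Every set $U$ of points satisfies
$$\Pr(X_{-I}\cap U=\emptyset)\le e^{|I|-\mu(U)}.\tag{3}$$

**Lemma 7.** *Let $k\ge2$.*

*(a) $X_{-I}$ is independent and contains a point of degree above $k$ with probability at most $(k+2)e^{|I|-k}$.*

*(b) If $h_k\ge k$, then $X_{-I}$ is independent with probability at most $(k+2)e^{|I|-k}$.*

*(c) $X_{-I}$ is independent with probability at most $e^{|I|-\lambda_k/(8k)}$.*

*Proof.* If $h_k<k$, let $U$ be the set of all points of degree above $k$. Otherwise let $U$ be a set of such points with mass in $[k,k+1]$. For $z\in U$, the events $z\in X_{-I}$ and $X_{-I}\cap N(z)=\emptyset$ are independent. By (3), $X_{-I}$ is an independent set meeting $U$ with probability at most $(k+1)e^{|I|-k}$. If $h_k\ge k$, it misses $U$ with probability at most $e^{|I|-k}$. This proves (a) and (b).

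For (c), the light arcs avoiding $I$ have mass at least $\lambda_k-2k|I|$. By averaging, we can split the sites outside $I$ into $J_1$ and $J_2$ so that the light arcs from $J_1$ to $J_2$ have mass at least $\lambda'=(\lambda_k-2k|I|)/4$. Reveal $X$ on $J_1$ one site at a time. A light point at $J_2$ becomes *blocked* once it is adjacent to a revealed light point.

Let $b_i\in[0,k]$ be the mass newly blocked in step $i$, let $\bar b_i$ be its conditional mean given the past, and let $b=\sum_ib_i$. The arcs into points that are ever blocked have mass at most $kb$, so $\sum_i\bar b_i\ge\lambda'-kb$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-b_i/k}$ is at most $e^{-\bar b_i/(2k)}$. Therefore
$$1\ge\mathbb E\exp\Big(\sum_i\frac{\bar b_i}{2k}-\frac bk\Big)\ge e^{\lambda'/(2k)}\,\mathbb Ee^{-b}.$$
Independence requires $X$ to avoid the blocked points, which has probability at most $\mathbb Ee^{-b}$. ∎

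### 4.2 Profiles and Feasible Scales

We prove both parts of Theorem 2 together by writing the conflict graph as $A\times B$.

- For part (i), $A=F$ with masses $1$, and $B=\bar G$ with masses $1/v(G)$.
- For part (ii), $A=\bar G$ with masses $n/v(G)$, and $B=F$ with masses $1/n$.

Fix one of the two cases. In either, $A$ has total mass $n$ and ranges over the sample, while $B$ has total mass $1$ and ranges over the supremum. Our next goal is to cover the large points and light arcs by product sets, using only $O(\log n)$ bits of information about $B$ to bound their masses.

Let $L=\lceil2\log_2n\rceil$. For $0\le a\le L$, let $H_a$ be the set of vertices of $B$ with degree above $2^{-a}$, so that $H_0=\emptyset$. Let $H_{L+1}$ contain all vertices of $B$. For indices in $\{0,\dots,L+1\}$ define:

- $P_a$, the set of arcs of $B$ whose first end is outside $H_a$;
- $Q_b$, the set of arcs of $B$ whose second end is inside $H_b$;
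- $\beta_a=2^{-a}\mu(H_a)$ and $q_b=\min_a\mu(P_a\triangle Q_b)$;
- $\pi(b)$, the least $a$ minimising $|\mu(P_a)-\mu(Q_b)|$.

The sets $P_a\setminus P_{a+1}$ are called *rows*. They satisfy
$$\mu(P_a\setminus P_{a+1})=\mu(Q_{a+1}\setminus Q_a)\le2\beta_{a+1}.\tag{4}$$
The $P_a$ are nested, so the choice of $\pi(b)$ and the triangle inequality give, for all $a,b$,
$$\mu(P_a\triangle P_{\pi(b)})\le2\mu(P_a\triangle Q_b)\qquad\text{and}\qquad\mu(P_{\pi(b)}\triangle Q_b)\le3q_b.\tag{5}$$
Write $\lceil x\rceil_2$ for $x$ rounded up to an integer power of two. Put
$$\hat\beta_b=2^{-b}\lceil\mu(H_b)+2^{-L}\rceil_2,\qquad\hat q_b=\lceil q_b+\beta_b+2^{-L}\rceil_2.$$
The *profile* of $B$ is the triple of sequences $(\pi,\hat\beta,\hat q)$.

**Lemma 8.** *There are $2^{O(L)}$ profiles.*

*Proof.* By (4), $q_b\le q_{b+1}+2\beta_{b+1}$. Also $\beta_b\le2\beta_{b+1}$, so $\hat q_b\le4\hat q_{b+1}$. The map $\pi$ is non-increasing, because $\mu(P_a)$ is non-increasing and $\mu(Q_b)$ is non-decreasing. Thus $\pi(b)$, $\log_2(2^b\hat\beta_b)$ and $\log_2(4^b\hat q_b)$ are monotone integer sequences whose length and range are $O(L)$. ∎

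A *scale* is a power of two $k\ge k_*$, where $k_*\ge16$ is an absolute constant, itself a power of two, chosen below. For a vertex $i$ of $A$, let $a(i)=\max\{0,\lfloor\log_2(d(i)/k)\rfloor\}$. Then $a(i)+2\le L$ and $d(i)2^{-a(i)}<2k$. Moreover,
$$v\in H_{a(i)}\Rightarrow d(i)d(v)>k,\qquad v\notin H_{a(i)}\Rightarrow d(i)d(v)<2k.\tag{6}$$

A *request* $(\iota,U)$ pairs a vertex of $A$ with a set of vertices of $B$, or an arc of $A$ with a set of arcs of $B$. We use the following requests. Each has a *price*, which is at least $\mu(U)$ by (4) and (5).

| $\iota$ | $U$ | price |
|---|---|---|
| vertex $i$ with $d(i)>k/2$, where $a=a(i)$ | $H_{a+2}$ | $2^{a+2}\hat\beta_{a+2}$ |
| arc $(i,j)$, where $a=a(i)$, $b=a(j)$ | $P_a\setminus P_{\pi(b)}$ | $2\sum_{a<e\le\pi(b)}\hat\beta_e$ |
| arc $(i,j)$, where $b=a(j)$ | $P_{\pi(b)}\setminus Q_b$ | $3\hat q_b$ |

Every large point lies in exactly one of the sets $\{\iota\}\times U$. So does every light arc, since by (6) its $B$-part lies in $P_a\setminus Q_b$.

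Let $W_k$ be the sum of $\mu(\iota)\cdot\text{price}$ over all requests. We call $k$ *feasible* if $W_k\le k^3$. Feasibility depends only on $A$ and the profile of $B$, and it implies $h_{k/2},\lambda_k\le k^3$.

**Lemma 9.** *Every scale $k\ge8n$ is feasible. If a scale $k$ is not feasible, then $X_{-I}$ is independent with probability at most $(k+2)e^{|I|-k/16}$.*

*Proof.* The vertex requests cover only points of degree above $k/8$, so they contribute at most $2h_{k/8}+2$ to $W_k$. For the arc requests, summing a geometric series for each vertex of $B$ gives
$$\sum_{a<e\le\pi(b)}\beta_e\le\beta_a+2\mu(P_a\setminus P_{\pi(b)})+2^{-L}.$$
By (5), the two prices of an arc $(i,j)$ thus add up to at most
$$C\big(\mu(P_a\setminus Q_b)+\mu(Q_b\setminus P_a)+\beta_a+\beta_b+2^{-L}\big).$$
Multiply by $\mu(i)\mu(j)$ and sum over the arcs of $A$. By (6), the five terms contribute at most $\lambda_{2k}$, $h_k^2$, $2kh_k$, $2kh_k$ and $1$. So for an absolute constant $C_0$,
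$$W_k\le C_0(\lambda_{2k}+h_{k/8}^2+kh_{k/8}+1).$$

Choose $k_*\ge4C_0$. An infeasible scale then has $h_{k/8}>k$ or $\lambda_{2k}>k^2$. Neither is possible for $k\ge8n$, and in general Lemma 7(b) or (c) gives the stated bound. ∎

Let $k_0$ be the least scale such that all scales $k\ge k_0$ are feasible. For $k\ge k_0$, let $t_k(A,B)$ be the probability that $X$ is independent, consists of light points, and, if $k>k_0$, contains a large point. Put $t_k=0$ for $k<k_0$. These events partition the event that $X$ is independent, so
$$t(F,G)=\sum_kt_k(A,B).\tag{7}$$

### 4.3 Probes

At a feasible scale $k$ we allow three kinds of *draw*. Each uses fresh randomness and returns nothing with the remaining probability.

- A *point draw* returns each large point $z$ with probability $\mu(z)/k^3$.
- An *arc draw* returns each light arc $(z,z')$ with probability $\mu(z)\mu(z')/k^3$.
- A *neighbour draw* from a light point $z$ returns each light neighbour $z'$ with probability $\mu(z')/k$.

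An arc draw has two *slots* for its result, and the other draws have one. A *plan* is a finite list of draws, each with a label from a fixed finite alphabet. Every neighbour draw in a plan refers to an earlier slot, and returns nothing unless that slot holds a light point.

The *transcript* of a run records which slots are filled, which points are light, which are large, which share a site, and which pairs of light points are adjacent. A *probe* runs a random plan whose law depends only on $k$. Its output $Y$ is a function of $k$, $k_0$, the plan and the transcript. If $k<k_0$, it makes no draws and outputs $0$. Let $m$ be the number of slots in the plan.

**Proposition 10.** *For every scale $k$ there is a probe with $\mathbb Em^{600}\le k^C$ such that, for all $A$ and $B$,*
$$\mathbb EY=t_k(A,B)\qquad\text{and}\qquad\mathbb E|Y|^3\le Ce^{-ck}.$$

*Proof sketch.* We mark each point with a probability that grows with its number of light neighbours. Marked points have small total mass, and among unmarked points the inclusion–exclusion weights of connected sets decay geometrically. This writes $t_k$ as a multilinear polynomial in quantities that draws can estimate. Its partial derivatives are probabilities, so Lemmas 7 and 9 bound the moments. Appendix A has the full proof. ∎

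**Proposition 11.** *Suppose a probe at scale $k$ has $\mathbb Em^{600}\le k^C$, and $\mathbb E|Y|^3\le Ce^{-ck}$ for all $A$ and $B$. Then for all $A_1,\dots,A_\ell$,*
$$\operatorname{gw}\{(\mathbb EY(A_s,B))_{s\le\ell}:B\}\le C'e^{-c'k}\sqrt L,$$
*where $C',c'>0$ depend only on $C,c$.*

*Proof sketch.* We answer each request with the first suitable element of a random stream that is shared by all $A_s$. Each slot then has only $O(L)$ possible vertices of $B$. Storing all adjacencies between them would take about $L^2$ bits. Instead we store where the first $R$ neighbours of each vertex occur in each stream. This costs a factor of about $\sqrt R$ in the width, while the error decays faster than $1/\sqrt R$. Appendix B has the full proof. ∎

*Proof of Theorem 2.* By (7) and Propositions 10 and 11, the width is at most $\sum_kC'e^{-c'k}\sqrt L=O(\sqrt{\log n})$. ∎

## 5 Practical Application

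Welke et al. (2023) suggest choosing patterns from the training data as future work. A union bound would charge order $n^2$ training graphs for this freedom. Theorem 2(ii) shows that the charge is logarithmic, however the patterns are found.

**Corollary 12.** *Draw $\ell$ graphs of any size, with target values, independently from any distribution. Each of the following holds with probability at least $1-\delta$.*

*(a) For all $F\in\mathcal G_n$, the sample mean of $t(F,\cdot)$ is within $C\sqrt{(\log n+\log(1/\delta))/\ell}$ of its expectation.*

*(b) Fix $\rho>0$ and a $1$-Lipschitz loss with values in $[0,1]$. For all predictors $\sum_{F\in\mathcal G_n}\alpha_F\,t(F,\cdot)$ with $\sum_F|\alpha_F|\le\rho$, the expected loss exceeds the training loss by at most $C(\rho\sqrt{\log n}+\sqrt{\log(1/\delta)})/\sqrt\ell$.*

*Proof.* Part (a) follows from (F1) and Theorem 2(ii). The predictors in (b) form $\rho$ times the absolutely convex hull of the densities, so their width is at most $C\rho\sqrt{\log n}$. Contraction and the Rademacher risk bound (Bartlett & Mendelson, 2002) finish the proof. ∎

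The sample size implied by (a) is optimal. To see this, repeat the proof of Theorem 5 with the uniform distribution on the graphs $G_{\{b\}}$ and with the patterns $F_S$.

## 6 Discussion and Related Work

**Sampled homomorphism embeddings.** Homomorphism vectors were studied as graph representations by Dell et al. (2018) and NT & Maehara (2020). The closest earlier results are in Section 3.1 of Welke et al. (2023). They give $O(\log(|S|/\delta)/\varepsilon^2)$ patterns for a set $S$ of graphs fixed in advance, and deduce the quadratic bound for $\mathcal G_n$. We know of no later improvement and no earlier lower bound. Beaujean et al. (2021) sample vertex maps for a fixed pattern, which is a separate source of error.

**Random features.** Uniform bounds for random Fourier features (Rahimi & Recht, 2007; Sriperumbudur & Szabó, 2015) are linear in the input dimension. Wu et al. (2019) prove uniform convergence for a graph kernel built on finite-dimensional node embeddings. Our bound is logarithmic in the dimension of the adjacency matrix, and it relies on the vertices being interchangeable. If each vertex carries its own label and maps must respect labels, the density becomes the indicator of $F\subseteq G$. That class has VC dimension $\binom n2$.

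**Generalisation.** Simultaneous estimates of pattern densities have been obtained by union bounds, for example by Ramezanpour et al. (2025). Levie (2023) derives generalisation bounds from covers in the cut distance. Such covers do not yield Theorem 2, since the Lipschitz constant in the counting lemma grows with the number of pattern edges.

**Techniques.** Appendix A uses the polymer expansion of statistical mechanics and the tree-graph inequality of Penrose (1967); see Scott & Sokal (2005). It samples from a union of sets as in Karp & Luby (1983). The streams and truncated lists of Appendix B are min-hash and bottom-$k$ sketches (Broder, 1997; Cohen, 1997). Lemma 1 is a localised form of the familiar fact that taking convex hulls preserves width.

**Scope.** Our guarantees are additive and concern densities, like the bounds they improve. They do not say that $O(\log n)$ sampled counts distinguish all graphs exactly, and they do not cover rescaled counts. We have not optimised the constants, which are large.

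## 7 Conclusion

The worst-case number of random patterns needed to approximate the Lovász kernel uniformly is $\Theta((\log n+\log(1/\delta))/\varepsilon^2)$. The same number of training graphs estimates all mean pattern densities. At fixed precision, the kernel therefore separates only polynomially many graphs.

Two questions remain. Our lower bound uses nearly complete graphs, and we do not know whether the dependence on $n$ disappears when the edge density is bounded away from one. We also do not know how the cost grows from $\log n$ to $n^2$ as the number of vertex labels increases.

## A Proof of Proposition 10

Let $k\ge k_0$, so that $k$ is feasible, and put $M=k^{10}$ and $K=k^{15}$. Let $r(z)$ be the mass of the light neighbours of $z$. Define
$$u(z)=\begin{cases}0&\text{if $z$ is large,}\\(1-r(z)/k)^M&\text{otherwise.}\end{cases}$$
Independently declare each $z\in X$ *quiet* with probability $u(z)$, and *loud* otherwise. By feasibility,
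$$\sum_z\mu(z)(1-u(z))\le h_{k/2}+k^9\lambda_k\le2k^{12}.\tag{8}$$

**A polynomial for $t_k$.** A *cluster* is a set $\gamma$ of at least two points, none of them large, that have distinct sites and induce a connected graph. Let $\phi(\gamma)$ be the sum of $(-1)^{|E|}$ over the edge sets $E$ of the connected spanning subgraphs of that graph. Penrose's inequality states that $|\phi(\gamma)|$ is at most its number of spanning trees.

We use four types of *atom*, omitting those of weight zero. We write $|a|$ for the number of points in an atom $a$.

| type | atom $a$ | weight $w_a$ |
|---|---|---|
| 1 | light point $z$ | $\mu(z)(1-u(z))$ |
| 2 | point $z$ | $-\mu(z)(1-u(z))$ |
| 3 | point $z$ | $-\mu(z)u(z)$ |
| 4 | cluster $\gamma$ | $\phi(\gamma)\prod_{z\in\gamma}\mu(z)u(z)$ |

For a set $\mathcal C$ of atoms, let $\mathcal C_j$ be its part of type $j$. Call $\mathcal C$ *admissible* if its atoms use disjoint sets of sites and the following two conditions hold.

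- $\mathcal C_1$ is independent and, if $k>k_0$, contains a large point.
- $\mathcal C_3\subseteq N(\mathcal C_1)$, and no cluster in $\mathcal C_4$ meets $N(\mathcal C_1)$.

Define the multilinear polynomial $\Phi(x)=\sum_{\mathcal C\text{ admissible}}\prod_{a\in\mathcal C}x_a$.

Fix a set $S$ of points and a set $J$ of sites, and let $z_j$ be the point of $X$ at site $j$. The probability that the $z_j$ with $j\in J$ are quiet, avoid $N(S)$ and are pairwise non-adjacent is
$$\mathbb E\prod_{j\in J}u(z_j)\mathbf 1[z_j\notin N(S)]\prod_{\{j,j'\}\subseteq J}\big(1-\mathbf 1[z_j\sim z_{j'}]\big).\tag{9}$$
Expand the second product and group each term by connected components. Components with at least two sites give clusters that avoid $N(S)$. An isolated site $j$ gives the factor
$$1-\sum_{z\text{ at }j}\mu(z)(1-u(z))-\sum_{z\in N(S)\text{ at }j}\mu(z)u(z).$$
Thus (9) is the sum of $\prod w_a$ over the site-disjoint sets of atoms of types 2, 3 and 4 within $J$ in which type-3 atoms lie in $N(S)$ and clusters avoid $N(S)$. Large points are always loud. Summing over the possible sets $S$ of loud points therefore gives
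$$\Phi(w)=t_k.$$

The same computation applies to the mixed partial derivatives $\partial_{\mathcal C}=\partial_{\mathcal C}\Phi(w)$. If $\mathcal C$ is not site-disjoint, then $\partial_{\mathcal C}=0$. Otherwise let $I$ be its set of sites, and let $S$ be the set of loud points of $X_{-I}$. Then $\partial_{\mathcal C}$ is the probability that all of the following hold:

- $S$ consists of light points;
- $\mathcal C$ becomes admissible when $S$ is added to $\mathcal C_1$;
- $X_{-I}\cup\mathcal C_1$ is independent.

Consequently,
$$0\le\partial_{\mathcal C}\le Ce^{|I|-ck}.\tag{10}$$
For $k=k_0=k_*$ this is trivial. For $k=k_0>k_*$ it follows from Lemma 9, since $k/2$ is infeasible. For $k>k_0$ the event requires a large point $z$. If one lies in $\mathcal C_1$, apply (3) to $N(z)$. Otherwise apply Lemma 7(a) with $k/2$.

**Clusters have small total weight.** We claim that
$$\sum_{|\gamma|=s}|w_\gamma|\le\lambda_k(4k^{-9})^{s-2}\le k^{3-8(s-2)}.\tag{11}$$
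By Penrose's inequality, the left side is at most $1/s!$ times the sum of $\prod\mu(z)u(z)$ over all trees on $[s]$ and all their homomorphisms into the light points. Root a tree at an edge, and let $g_1,\dots,g_s$ be the numbers of children of its vertices. These are the degrees minus one, and they sum to $s-2$.

Sum out the vertices from the leaves inwards, using $u(z)r(z)^g\le e^{-k^9r(z)}r(z)^g\le g!\,k^{-9g}$. The tree contributes at most $\lambda_kk^{-9(s-2)}\prod_ig_i!$. There are $(s-2)!/\prod_ig_i!$ trees with these degrees, and $\binom{2s-3}{s-1}\le4^{s-2}$ degree sequences. This proves (11).

**Sampling the atoms.** We produce independent Poisson counts $\nu_a$ and numbers $y_a$ with $y_a\mathbb E\nu_a=w_a$. A point passes the *quietness test* if it is not large and $M$ neighbour draws from it all return nothing. This has probability $u(z)$.

*Types 1 and 2.* For each of the two types separately, make $\operatorname{Poi}(Kk^3)$ attempts that consist of one point draw. These supply the large points. Also make $\operatorname{Poi}(KMk^2)$ attempts of the following form. Make an arc draw, with first end $z$, and then $j$ neighbour draws from $z$, where $j$ is uniform in $\{0,\dots,M-1\}$. Keep $z$ if it is not large and these $j$ draws return nothing. Such a point $z$ is kept with probability
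$$\frac{\mu(z)r(z)}{k^3M}\sum_{j<M}(1-r(z)/k)^j=\frac{\mu(z)(1-u(z))}{Mk^2}.$$
For type 1, discard points that are not light. Then $\mathbb E\nu_a=K|w_a|$, and $y_a=\pm1/K$.

*Type 3.* For each type-1 attempt, make $\operatorname{Poi}(Kk)$ neighbour draws from its point, each followed by a quietness test. Keep a result if the attempt succeeded, the result passes the test, and it is not adjacent to the point of an earlier successful type-1 attempt. Condition on the type-1 attempts, and let $S$ be the set of points they kept. The type-3 atoms in $N(S)$ then receive independent Poisson counts with means $K|w_a|$, and we put $y_a=-1/K$. For the analysis, give the other type-3 atoms fictitious independent counts with the same means. These will not affect the output, by the definition of admissibility.

*Type 4.* Make $\operatorname{Poi}(K)$ attempts. In each, pick $s\ge2$ with probability $2^{1-s}$, and pick uniformly one of the $T_s\le4^{s-1}$ rooted plane trees with $s$ vertices. Obtain the root and its first child by an arc draw, and every other vertex by a neighbour draw from its parent. Keep the result if all $s$ points exist, have distinct sites and pass quietness tests. A cluster $\gamma$ is kept with probability
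$$2^{1-s}\,T_s^{-1}\,k^{-s-1}\operatorname{pt}(\gamma)\prod_{z\in\gamma}\mu(z)u(z),$$
where $\operatorname{pt}(\gamma)$ counts the bijective homomorphisms from these plane trees onto $\gamma$. Since $\operatorname{pt}(\gamma)\ge|\phi(\gamma)|$,
$$y_\gamma=\frac{2^{s-1}T_s\,k^{s+1}\phi(\gamma)}{K\operatorname{pt}(\gamma)}\qquad\text{satisfies}\qquad|y_\gamma|\le k^{2s-15}.\tag{12}$$

The probe outputs $Y=\Phi((y_a\nu_a)_a)$. This is the sum of $\prod y_a$ over the admissible subfamilies of the sampled atoms, counted with multiplicity. It is therefore determined by the plan, whose labels record the role of each draw, together with the transcript and $k_0$. Multilinearity and independence give $\mathbb EY=\Phi(w)=t_k$.

All draws are scheduled regardless of their outcomes, so the law of the plan depends only on $k$. Its size is a compound Poisson sum with rates polynomial in $k$, and every fixed moment of the summands is polynomial in $k$. Hence $\mathbb Em^{600}\le k^C$.

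**Moments.** Put $\omega_a=|w_a|\max\{|y_a|,|y_a|^3\}$. By (8), (11) and (12), all $\omega_a$ are at most $1$, and
$$\sum_{a\text{ not of type 3}}e^{|a|}\omega_a\le4ek^{-3}+\sum_{s\ge2}e^sk^{-8-2(s-2)}\le1.\tag{13}$$
For a set $S$ of light points, the type-3 atoms in $N(S)$ satisfy $\sum\omega_a\le k^{-14}|S|$.

Let $\Lambda$ be the set of loud light points in four independent marked copies of $X$. Put $p(\mathcal C)=\Pr(\mathcal C_3\subseteq N(\Lambda\cup\mathcal C_1))$. Summing first over $\mathcal C_3$, we obtain
$$\Sigma:=\sum_{\mathcal C}p(\mathcal C)\prod_{a\in\mathcal C}14e^{|a|}\omega_a\le\mathbb E\exp\big(14e\,k^{-14}|\Lambda|\big)\prod_{a\text{ not of type 3}}\big(1+28e^{|a|}\omega_a\big)\le C.$$
Here $\mathcal C$ ranges over all sets of atoms, and we used $\exp(14e\,k^{-14})\le2$ for each atom of $\mathcal C_1$. The last step uses (13) and the fact that $|\Lambda|$ is at most a sum of independent indicators with mean at most $8k^{12}$.

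The centred variables $\zeta_a=y_a\nu_a-w_a$ are independent, and $Y=\sum_{\mathcal C}\partial_{\mathcal C}\prod_{a\in\mathcal C}\zeta_a$. The Poisson moments give $\mathbb E\zeta_a^2\le\omega_a$, $|\mathbb E\zeta_a^3|\le\omega_a$ and $\mathbb E\zeta_a^4\le4\omega_a$. Bounding one factor $\partial_{\mathcal C}$ by (10) and the other by $p(\mathcal C)$, we get
$$\mathbb EY^2=\sum_{\mathcal C}\partial_{\mathcal C}^2\prod_{a\in\mathcal C}\mathbb E\zeta_a^2\le Ce^{-ck}\,\Sigma.$$

Now expand $\mathbb EY^4$ over quadruples of sets of atoms, and group the terms by their union $\mathcal C$. The product of the four derivatives is at most $p(\mathcal C)$, as we see by using one copy of $X$ for each. In a nonzero term, every atom of $\mathcal C$ occurs in two, three or four of the sets. These choices contribute at most $6\omega_a+4\omega_a+4\omega_a=14\omega_a$. Thus $\mathbb EY^4\le\Sigma$. Finally,
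$$\mathbb E|Y|^3\le(\mathbb EY^2\,\mathbb EY^4)^{1/2}\le Ce^{-ck}.\qquad∎$$

## B Proof of Proposition 11

Constants may now depend on those in the hypothesis.

**Coupling the draws.** Give each draw two independent uniform *coins* in $[0,1]$. Also give it an infinite *stream* of independent $\mu$-random vertices of $B$, or of pairs of such vertices for an arc draw. We call the triple of $B$, the plan and the streams a *sketch*.

In a point or arc draw, the first coin selects a request $(\iota,U)$ of the matching kind with probability $\mu(\iota)\cdot\text{price}/k^3$. The second coin *confirms* it with probability $\mu(U)/\text{price}$. In a neighbour draw from a light point $(i,v)$, the first coin selects $j\sim i$ with probability $\mu(j)/d(i)$. The second coin confirms the request $(j,N(v))$ with probability $d(i)d(v)/k$. So, given the sketch and all earlier coins, a request is confirmed with probability
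$$\mu(\iota)\mu(U)/k^3\ \text{ in a point or arc draw},\qquad\mu(\iota)\mu(U)/k\ \text{ in a neighbour draw}.\tag{14}$$

A confirmed request is answered by pairing $\iota$ with the first stream element in $U$. We discard the answer unless it is a large point, a light arc or a light point, as the draw requires. This gives exactly the law in Section 4.3.

**Lists.** Fix a slot, and let $w_p$ be the vertex for that slot at position $p$ of its stream. The *key* of $p$ is $p$ itself in a point or neighbour draw. In an arc draw the key is $p\,d(w_p)$, and we consider only positions that hold an arc.

The *list* of a vertex $v$ of $B$ consists of the positions with $w_p\sim v$, sorted by key and then by position. The number of its entries with key at most $x$ is a sum of independent indicators with mean at most $x\,d(v)$. For an arc draw this holds because the mean is $\sum_{w\sim v}\mu(w)d(w)\lfloor x/d(w)\rfloor$.

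Let $R\ge1$ be a power of two. Consider light points $(i,v)$ and $(j,w_p)$ with $i\sim j$ in $A$, where the second is returned by a later draw. This pair *overflows* if the list of $v$ for the later slot has at least $R$ entries whose key is at most that of $p$. Without overflow, the two points are adjacent exactly when $p$ is among the first $R$ entries.

Let $E_R$ be the event that $m\le R^{0.01}$, $|Y|\le R^2$, and no pair overflows. These events increase with $R$. Put $Y_R=Y\mathbf 1_{E_R}$.

**The truncated outputs have small dimension.** Each sketch defines a function $(A,\text{coins})\mapsto Y_R$. We claim that this class of functions has pseudo-dimension $O(R^{1.02}L\log2R)$. Plans with $m>R^{0.01}$ give the zero function, so assume $m\le R^{0.01}$.

Each slot has $O(L)$ *candidates* for its vertex of $B$.

- For a point draw, they are the first stream elements in the sets $H_a$.
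- For an arc draw, they come from the first stream elements in the rows and in the sets $P_{\pi(b)}\setminus Q_b$. This suffices because $P_a\setminus P_{\pi(b)}$ is a union of consecutive rows.
- For a neighbour draw, there is one for each candidate of the slot it refers to.

The *discrete data* of a sketch are the profile, the plan, and one table for each arc draw. The table says, for every interval of rows, which row the stream hits first. It is determined by a binary tree on $L+1$ nodes, the Cartesian tree of the hitting times (Vuillemin, 1980), so it has at most $4^{L+1}$ values. Altogether the discrete data have $2^{O(R^{0.02}L)}$ values. Together with $A$ and the coins, they determine $k_0$. They also determine, for each slot that gets filled, its vertex of $A$ and which candidate it uses.

The *real data* of a sketch are:

- the masses of the sets $H_a$, $P_a$ and $P_{\pi(b)}\setminus Q_b$;
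- for each candidate, an integer naming the vertex, its degree, its position and its key;
- for each candidate and each later slot, the first $R$ entries of its list and the key of the $R$th entry.

Missing values are filled with a number larger than all the others. The real data form a vector in $\mathbb R^{D}$ with $D=\Theta(R^{1.02}L)$.

Fix the discrete data, $A$ and the coins. Each of the following is decided by the sign of one affine form in the real data: a confirmation, whether a point is light, whether it is large, whether two vertices of $B$ coincide, an overflow, and whether a position equals a given list entry. Hence the signs of $O(R^{1.02})$ fixed affine forms determine whether an overflow occurs and, if none does, the whole transcript. They therefore determine $Y_R$.

By (F4), the class takes at most $(CNR^{1.02}/D)^D$ value vectors on any $N\ge D$ inputs. Pseudo-shattering requires $2^N$ of them, which forces $N=O(D\log2R)$. This proves the claim.

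**The truncation error is small.** For a confirmed request $(\iota,U)$ that assigns the vertex $j$ of $A$ to a slot, put
$$\tau=\frac1{\mu(U)}\ \text{ in a point or neighbour draw},\qquad\tau=\frac{k}{d(j)\mu(U)}\ \text{ in an arc draw}.$$
Call a pair of slots from different draws *risky* if the earlier one holds a light point $(i,v)$ and the later one has a confirmed request with $j\sim i$ and $\tau d(v)>R^{0.9}$.

Fix the sketch and the coins of all draws before the later one. We bound the probability that the pair is risky using (14). In a point or neighbour draw there is at most one request for each $j$, so the probability is at most
$$\sum_{j\sim i}\frac{\mu(j)\,d(v)}{kR^{0.9}}=\frac{d(i)d(v)}{kR^{0.9}}\le R^{-0.9}.$$
In an arc draw, the requests assigning $j$ to the slot have $\sum\mu(\iota)=2\mu(j)d(j)$. The probability is then at most
$$\sum_{j\sim i}\frac{2\mu(j)d(j)}{k^3}\cdot\frac{k\,d(v)}{d(j)R^{0.9}}\le R^{-0.9}.$$
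Let $O_1$ be the event that $m\le R^{0.01}$ and some pair is risky. We have shown that *for every sketch*, $O_1$ has probability at most $R^{-0.88}$ over the coins.

Next consider an overflow at a pair that is not risky. Condition on the plan, all coins and the earlier streams. The stream of the later draw is independent of these. Put $x=R^{0.1}/6$. The position of the answer exceeds $x/\mu(U)$ with probability at most $e^{1-x}$. If it does not, and the answer is light, then its key is at most $x\tau$. The number of list entries with key at most $x\tau$ has mean at most $x\tau d(v)\le R/6$. By Chernoff's bound, it reaches $R$ with probability at most $2^{-R}$.

Let $O_2$ be the event that neither $E_R$ nor $O_1$ holds. The previous paragraph and Markov's inequality give
$$\Pr(O_2)\le\frac{\mathbb Em^{600}+\mathbb E|Y|^3}{R^6}+R^{0.02}\big(e^{1-x}+2^{-R}\big)\le k^CR^{-6}.$$

Write $\mathbb E_{\rm c}$ for the expectation over the coins alone, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Hölder's inequality, applied to $O_1$ for each sketch separately, gives $\mathbb E_{\rm c}|Y|\mathbf 1_{O_1}\le(\mathbb E_{\rm c}|Y|^3)^{1/3}R^{-0.58}$. It also gives $\|Y\mathbf 1_{O_2}\|_2\le\|Y\|_3\Pr(O_2)^{1/6}$. Hence, for all $A$ and $B$,
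$$\big\|\,\mathbb E_{\rm c}|Y-Y_R|\,\big\|_2\le Ce^{-ck}R^{-0.58}.\tag{15}$$

**Summing over $R$.** Put $Y_{1/2}=0$ and $Z_R=Y_R-Y_{R/2}$. Since the events $E_R$ increase, $|Z_R|\le|Y-Y_{R/2}|$. By (15), $\mathbb EY=\sum_R\mathbb EZ_R$, and the series converges uniformly in $A$ and $B$.

Use one sketch for all of $A_1,\dots,A_\ell$, and let $\xi_R=(\mathbb E_{\rm c}Z_R(A_s))_{s\le\ell}$. For fixed $B$, this random vector has mean $(\mathbb EZ_R(A_s,B))_s$. By (15), or directly by the hypothesis if $R=1$,
$$\mathbb E\|\xi_R\|\le\sigma_R:=Ce^{-ck}R^{-0.58}.$$

Apply (F3) to the classes of $Y_R$ and $Y_{R/2}$, with the measure that picks a uniform $A_s$ and random coins. Averaging over the coins does not increase $L_2$ distances. So the set of all vectors $\xi_R$, over all sketches, has $\varepsilon$-covers of size $(2+CR^2/\varepsilon)^{D_R}$ with $D_R=O(R^{1.02}L\log2R)$. By Lemma 1, the width in question is at most
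$$\sum_RC\sigma_R\sqrt{D_R\log(2+CR^2/\sigma_R)}\le Ce^{-ck}\sqrt{kL}\sum_{R=1,2,4,\dots}R^{-0.07}\log2R\le C'e^{-c'k}\sqrt L.\qquad∎$$
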